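# AN I.I.D. REPRESENTATION OF HEAVY-TAILED SUMS UNDER RAPIDLY DECAYING FUNCTIONAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(X_i)$ be a centered stationary causal process with a finite $p$th moment, and let $2\le r<p$. We show that if its functional dependence measures decay at a sufficiently fast polynomial rate, depending on $p$ and $r$, then on an extended probability space $X_i=\xi_i+Z_i-Z_{i-1}$, where the $\xi_i$ are i.i.d. and $(Z_i)$ is stationary with a finite $r$th moment. The partial sums therefore stay at bounded $L^r$ distance from a random walk. In general a Gaussian walk cannot achieve this for $r>p-2$, and no random walk can for $r>p$. The law of $\xi_i$ is built from the clusters of large values of the process. We deduce two-sided probability and moment comparisons with independent sums and, under a regular variation assumption, Nagaev's asymptotic formula on polynomial ranges.

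*Key words and phrases:* Clusters of extremes, coboundary, functional dependence measure, Nagaev inequality, Rosenthal inequality, strong approximation, transport inequality.

## 1. Introduction

A sum of independent variables with few moments can be large in two ways: many summands contribute a little, or one contributes a lot. The classical inequalities have a term for each. Let $T_n=\xi_1+\cdots+\xi_n$, where the $\xi_i$ are i.i.d. with mean $0$ and variance $\sigma^2$, and let $p>2$. The inequalities of Rosenthal (1970) and Nagaev (1979) state that

$$\|T_n\|_p\le c_p\big(\sigma n^{1/2}+\|\xi_1\|_p\,n^{1/p}\big),\tag{1.1}$$

$$\mathbb P(|T_n|\ge x)\le c_p\frac{n\|\xi_1\|_p^p}{x^p}+2\exp\Big(-\frac{c_p'x^2}{n\sigma^2}\Big).\tag{1.2}$$

Both terms are needed. If, in addition, $\mathbb P(\xi_1>x)$ is regularly varying with index below $-2$, then Theorem 1.9 in Nagaev (1979) gives, uniformly in $x\ge\sigma\sqrt n$,

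$$\mathbb P(T_n>x)\sim 1-\Phi\Big(\frac{x}{\sigma\sqrt n}\Big)+n\,\mathbb P(\xi_1>x).\tag{1.3}$$

These results have been carried over to dependent data one at a time. Rio (2000) treated strongly mixing sequences, and Merlevède and Peligrad (2013) obtained Rosenthal inequalities under projective conditions. Liu, Xiao, and Wu (2013) proved that (1.1) and (1.2) keep their form when the functional dependence measures decay fast enough. Formulas of type (1.3) for linear processes are due to Peligrad et al. (2014). For nonlinear processes, Buraczewski et al. (2013) and Mikosch and Wintenberger (2013) identified the second term in the range where it dominates.

The inequalities of Liu, Xiao, and Wu suggest a stronger question. Is a weakly dependent sum actually an independent sum, up to an error that stays bounded and has about as many moments as the data? The last requirement matters for heavy tails. An error with tail near $x^{-p}$ is smaller than the one-jump term $nx^{-p}$ in (1.2), so that term can be transferred from the independent case. We give a positive answer when the dependence decays fast enough.

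We consider processes of the form

$$X_i=G(\ldots,\varepsilon_{i-1},\varepsilon_i),\tag{1.4}$$

with i.i.d. innovations $\varepsilon_i$, and write $\mathcal F_i=\sigma(\varepsilon_k,k\le i)$. Let $X_i'$ be obtained from $X_i$ by replacing $\varepsilon_0$ with an independent copy. Following Wu (2005), put

$$\theta_{i,p}=\|X_i-X_i'\|_p,\qquad \Theta_{m,p}=\sum_{i\ge m}\theta_{i,p}.$$

Let $S_n=X_1+\cdots+X_n$, $S_n^*=\max_{k\le n}|S_k|$ and $\sigma^2=\lim_n\mathbb ES_n^2/n$. Section 2 states the main theorem. Section 3 constructs the approximating law, and Section 4 constructs the coupling. Section 5 contains the applications and shows that the range of moments is sharp apart from its endpoint.

## 2. An I.I.D.–Coboundary Decomposition

The method of Gordin (1969) approximates $S_n$ by a martingale with bounded error. Strong invariance principles give an approximant with independent increments, but with a growing error. Berkes, Liu, and Wu (2014) extended the rate $o(n^{1/p})$ of Komlós, Major, and Tusnády (1976) to (1.4), and Li and Wu (2026) obtained it under $\sum_j j^{1/2-1/p}\theta_{j,p}<\infty$. For $p\ge3$, $\sigma>0$ and $\sum_j j^{1/2}\sup_{i\ge j}\theta_{i,p}<\infty$, Jirak (2026) coupled each single $S_n$ with a normal variable so that the error is bounded in $L^{p-2}$. A Gaussian approximant cannot avoid this loss of two moments; see Remark 1.

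Theorem 1 asks for faster decay than these results. It gives one coupling for all $n$, with bounded error and an arbitrarily small loss of moments.

**Theorem 1.** *Let $2\le r<p$. There is a finite $\alpha=\alpha(p,r)$ with the following property. Assume (1.4), $\mathbb EX_0=0$, $\|X_0\|_p<\infty$ and $\Theta_{m,p}=O(m^{-\alpha})$. Then an extension of the probability space carries a stationary sequence $(X_i,\xi_i,Z_i)_{i\in\mathbb Z}$ such that*

$$X_i=\xi_i+Z_i-Z_{i-1},\tag{2.1}$$

*the $\xi_i$ are i.i.d. with mean $0$ and variance $\sigma^2$, and $\|\xi_0\|_r+\|Z_0\|_r<\infty$.*

Under geometric decay the theorem applies to every $r<p$. The proof has two parts. We first find a law for $\xi_1$ whose sums of length $m$, after smoothing, match those of the process to relative order almost $1/m$, in the tails as well as in the center. We then show that this precision suffices to couple the whole paths. The rest of this section makes the preliminary reductions.

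**Conventions.** We may assume $r\ge p/2$. Put $q=(p+r)/2$ and $A=2p/(p-r)$. We choose a small $\gamma>0$ with $(1+\gamma)q<p$, and then a large $\alpha$, both depending only on $p$ and $r$. A *scale* $m$ is a large power of two, and

$$L=L(m)=2^{\lceil\gamma\log_2m\rceil},\qquad j_m=\lceil\tfrac12\log_2m\rceil .$$

Constants $C$ may depend on the process and on the fixed parameters. We write $a\lesssim b$ if $a\le CL^cb$, where $c$ depends only on $p$ and $r$. The factor $L^c$ is below any prescribed power of $m$ once $\gamma$ is small.

A quantity is *negligible* if it is $O(m^{-\beta})$, where $\beta$ can be made arbitrarily large by increasing $\alpha$ with $\gamma$ fixed. An event is negligible if its probability is. All sums below have $L^q$ norms bounded by a fixed power of $m$, so by Hölder's inequality negligible events can be ignored in $L^r$ estimates.

**Martingale differences.** Let $X_k^{[w]}=\mathbb E(X_k|\varepsilon_{k-w+1},\ldots,\varepsilon_k)$ and $\eta_w=\|X_0-X_0^{[w]}\|_p\le\Theta_{w,p}$. Two families of the $X_k^{[w]}$ are independent if their index sets are at distance at least $w$.

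Put $R_k=\sum_{i\ge1}\mathbb E(X_{k+i}|\mathcal F_k)$. The $i$th term has $L^p$ norm at most $\eta_i$, and it is within $\eta_w$ of a function of $\varepsilon_{k-w+1},\ldots,\varepsilon_k$. Hence the martingale differences $X_k+R_k-R_{k-1}$ have the form (1.4), with $\eta_w=O(w^{1-\alpha})$. If $\sigma=0$ they vanish, and we take $\xi_i=0$. After rescaling and renaming $\alpha$, we may therefore assume

$$\mathbb E(X_k|\mathcal F_{k-1})=0,\qquad \mathbb EX_k^2=1,\qquad\eta_w=O(w^{-\alpha}).$$

The $X_k^{[w]}$ are then martingale differences too. At scale $m$ we write $\bar X_k=X_k^{[L/2]}$.

**Levels.** By the Hardy–Littlewood maximal inequality, there are $h_i\in[2^i,2^{i+1})$, $i\ge0$, with $\mathbb P(\,||X_0|-h_i|\le t)\le Ct$ for all $t>0$. The *level* of $x$ is $\ell(x)=\min\{i:|x|\le h_i\}$. Markov's inequality gives

$$\begin{gathered}\mathbb P(\ell(X_0)\ge i)+\mathbb P(\ell(X_0^{[w]})\ge i)\le C2^{-ip},\\ \mathbb P\big(\{\ell(X_0)\ge i\}\,\triangle\,\{\ell(X_0^{[w]})\ge i\}\big)\le C\eta_w^{1/2}.\end{gathered}\tag{2.2}$$

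**Calm times.** We cut the sequence only where the conditional moments of the future are bounded. Let

$$\Psi_a=\sup_{i\ge1}\big[\mathbb E(|X_{a+i}|^p|\mathcal F_a)\big]^{1/p},$$

and define $\Psi_a^{[w]}$ likewise from $X^{[w]}$. For $i>w$, the difference $X_{a+i}-X_{a+i}^{[w]}$ equals $X_{a+i}-X_{a+i}^{[i]}$ plus a term that is independent of $\mathcal F_a$ and has norm at most $\eta_w$. Thus

$$\|\Psi_a-\Psi_a^{[w]}\|_p\le(w+1)\eta_w+\sum_{i>w}\eta_i=O(w^{1-\alpha}).\tag{2.3}$$

Since $\Psi_a^{[1]}$ is constant, $\Psi_a$ is finite. Fix $K$ with $\mathbb P(\Psi_0>K-2)\le1/4$, and let $\tau_a=\min\{b\ge a:\Psi_b\le K\}$. The variables $\Psi_w^{[w]},\Psi_{2w}^{[w]},\ldots$ are independent, so for large $w$

$$\mathbb P(\tau_0>w^2)\le2^{-w}+Cw^{2-\alpha}.$$

In particular $\{\tau_a>a+L\}$ is negligible. By Hölder's inequality, $\sum_{a\le u\le\tau_a}|X_u|$ belongs to $L^{(1+\gamma)q}$. Define

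$$\mathcal G_k=\mathcal F_{\tau_k},\qquad X_k^\circ=\sum_{\tau_{k-1}<u\le\tau_k}X_u,\qquad \ell_k^\circ=\max_{\tau_{k-1}<u\le\tau_k}\ell(X_u),$$

where an empty maximum is $0$. The partial sums of $X^\circ$ and $X$ are at bounded $L^r$ distance, so it is enough to approximate the former.

## 3. A Cluster Approximation

The large jumps of the approximating walk will be sums over clusters. Clusters describe the extremes of regularly varying series; see Davis and Hsing (1995) and Basrak and Segers (2009). Jakubowski (1997) and Mikosch and Wintenberger (2013) extracted their contribution by comparing sums of different lengths. We need a quantitative version that does not assume regular variation.

Let $w_i=\lceil2^{\gamma i/(A+1)}\rceil$, and write $S_I=\sum_{u\in I}X_u$. For $k\in I$, let $E_k^i(I)$ be the event that the largest level in $I$ is $i$ and is first attained at $k$. The cluster measure of level $i$ is

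$$\nu_i(f)=\mathbb E\big[f(S_{[-2w_i,2w_i]});\,E_0^i([-w_i,w_i])\big].$$

It has mass at most $C2^{-ip}$ and is supported in $|y|\le Cw_i2^i$.

**Lemma 1.** *Suppose $w_i\le L$, and define the signed measure*

$$\mathcal R_i(f)=\mathbb E\big[f(S_{5L});\max_{1\le u\le5L}\ell(X_u)=i\big]-\mathbb E\big[f(S_{4L});\max_{1\le u\le4L}\ell(X_u)=i\big]-L\nu_i(f).$$

*It is supported in $|y|\le10L2^i$, and*

$$|\mathcal R_i(f)|\le CL^3\big[2^{-ip}\|f''\|_\infty+2^{-2ip}(\|f\|_\infty+\|f'\|_\infty)\big].\tag{3.1}$$

**Proof of Lemma 1.** The support is clear, and (3.1) is trivial for $i=0$. Let $i\ge1$, $w=w_i$, and $I=[1,N]$ with $N\in\{4L,5L\}$. For $k\in I$ put

$$J=I\cap[k-w,k+w],\qquad J'=I\cap[k-2w,k+2w].$$

For large $\alpha$, $\eta_w$ is of smaller order than any prescribed power of $2^{-i}$. Replacing $X$ by $X^{[w]}$ and using (2.2) and Hölder's inequality, we get for $|u-k|>w$

$$\mathbb P(\ell(X_k)\ge i,\ \ell(X_u)\ge i)\le C2^{-2ip},\qquad \mathbb E[X_u^2;\ell(X_k)\ge i]\le C2^{-ip}.\tag{3.2}$$

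For $|u-k|>2w$, the same replacement gives

$$\big|\mathbb E[f'(S_J)X_u;E_k^i(J)]\big|\le CN2^{-2ip}(\|f'\|_\infty+\|f''\|_\infty),\tag{3.3}$$

because $X_u^{[w]}$ is centered and independent of the approximations indexed by $J$.

By the first bound in (3.2), replacing $E_k^i(I)$ by $E_k^i(J)$ in $\mathbb E[f(S_I);E_k^i(I)]$ costs at most $CN2^{-2ip}\|f\|_\infty$. Also,

$$|f(S_I)-f(S_{J'})-f'(S_J)S_{I\setminus J'}|\le\|f''\|_\infty\big(S_{I\setminus J'}^2+S_{J'\setminus J}^2\big).$$

Apply (3.2) and (3.3), and sum over $k$. Up to the bound in (3.1),

$$\mathbb E\big[f(S_I);\max_{u\in I}\ell(X_u)=i\big]\quad\text{equals}\quad\sum_{k\in I}\mathbb E[f(S_{J'});E_k^i(J)].$$

By stationarity, the first $2w$ and the last $2w$ terms are the same for the two values of $N$. Each of the other $N-4w$ terms equals $\nu_i(f)$. Subtracting proves (3.1). ∎

We next introduce a norm that controls the center and the tails together. Fix $m$ and an integer $j$ with $j_m\le j\le A\log_2m$. Call a level *flagged* if it exceeds $j$. Record a group of summands by the pair $(y,e)$, where $y$ is their sum and $e\in\{0,1\}$ indicates whether one of them is flagged.

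Pairs are added by $(y,e)+(y',e')=(y+y',e\vee e')$. Products of measures denote convolutions, and $1$ is the unit mass at $(0,0)$. With $\rho=2^{jp}/m\ge1$, put

$$\|\lambda\|_{(d)}=\sup\big\{|\lambda(F)|:\ |\partial_y^kF(y,e)|\le\rho^em^{-k/2}\text{ for }0\le k\le d\big\}.$$

Since $\rho^{e\vee e'}\le\rho^e\rho^{e'}$, we have $\|\lambda\lambda'\|_{(d+d')}\le\|\lambda\|_{(d)}\|\lambda'\|_{(d')}$. We write $\lambda\approx\lambda'$ if $\|\lambda-\lambda'\|_{(4)}\lesssim m^{-2}$.

A *site* is a triple $(\zeta,g,\ell)$, with *value* $\zeta+g$ and level $\ell$. We regard $X_k^\circ$ as the site $(X_k^\circ,0,\ell_k^\circ)$.

**Lemma 2.** *There is a law $\mu$ of a site, not depending on $m$ or $j$, with the following properties.*

*(i) The coordinate $g$ is $N(0,1/2)$ and independent of $(\zeta,\ell)$. Moreover $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1/2$, $|\zeta|\le Cw_\ell2^\ell$ and $\mathbb P(\ell\ge i)\le C2^{-ip}$.*

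*(ii) Let $\chi$ be the law of the pair $(y,e)$ for one site with law $\mu$. Let $\lambda_a$ be the conditional law, given $\mathcal G_a$, of the pair for $X_{a+1}^\circ,\ldots,X_{a+m}^\circ$. Outside a negligible event in $\mathcal G_a$, for all $j$ as above,*

$$\|\lambda_a-\chi^m\|_{(4)}\lesssim m^{-1}.\tag{3.4}$$

**Proof of Lemma 2.** *Step 1: a recursion.* Split $(\bar X_u)$ into blocks of length $L$. The blocks are 1-dependent. Let $z_k$ be the unit mass at the pair of block $k$, and put

$$\Delta_k=z_k-1,\qquad \phi_k=\mathbb E(z_1\cdots z_k),\qquad a_d=\mathbb E(\Delta_1\cdots\Delta_d).$$

We only use $kL\le m$, so that $\|\phi_k\|_{(0)}\le1+C\rho m2^{-jp}\le C$. Expanding as in Tikhomirov (1980), we have for $k\ge4$

$$\phi_k-\phi_{k-1}=a_1\phi_{k-2}+a_2\phi_{k-3}+a_3\phi_{k-4}+\mathbb E(\Delta_k\Delta_{k-1}\Delta_{k-2}\Delta_{k-3}z_{k-4}\cdots z_1).\tag{3.5}$$

Let $u_k=1$ if block $k$ is flagged, and $u_k=\min(1,|y|/\sqrt m)$ otherwise, where $y$ is its sum. Then $\mathbb Eu_k^2\le CL/m$. The last term of (3.5) has $\|\cdot\|_{(4)}$ norm at most

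$$C\,\mathbb E\Big[u_ku_{k-1}u_{k-2}u_{k-3}\Big(1+\rho\sum_{1\le v\le kL}\mathbf 1\{\bar X_v\text{ is flagged}\}\Big)\Big].$$

By the Cauchy–Schwarz inequality and 1-dependence, the product of the four $u$'s has mean at most $(\mathbb Eu_1^2)^2$. The indices $v$ at distance at least $L/2$ from the four blocks therefore contribute at most $C\rho m2^{-jp}(\mathbb Eu_1^2)^2$. For each of the other $O(L)$ indices, $\bar X_v$ is jointly independent of two of the four blocks, and contributes at most $C\rho2^{-jp}\mathbb Eu_1^2$. So the last term of (3.5) is $\approx0$.

The same estimate with two factors $u_k$ gives $\|a_2\|_{(2)}+\|a_3\|_{(2)}\lesssim1/m$. Taylor's formula gives $\|a_1\|_{(2)}\lesssim1/m$, since block sums are centered. Stopping (3.5) after two differences gives $\|\phi_k-\phi_{k-1}\|_{(2)}\lesssim1/m$. With $\bar a=a_1+a_2+a_3$, we conclude that

$$\phi_k\approx(1+\bar a)\phi_{k-1}\quad(k\ge4),\qquad \phi_k-\phi_{k-1}\approx\bar a\quad(4\le k\le10).\tag{3.6}$$

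*Step 2: identification of $\bar a$.* Let $\nu=\sum_i\nu_i$, where $\nu_i$ carries the level $i$. In $\phi_5-\phi_4$ we may replace $\bar X$ by $X$, at a negligible cost. We then split $\phi_5-\phi_4-L\nu$ according to the largest level $i$.

The levels with $2^i>m^{A+1}$ contribute at most $CL\rho m^{-(A+1)p}\lesssim m^{-2}$. Lemma 1 applies to all other levels. Those with $i>j_m$ contribute at most

$$CL^3m^{-1}\big(2^{-j_mp}+\rho2^{-jp}\big)\lesssim m^{-2}.$$

For $i\le j_m$, subtract from the test function its cubic Taylor polynomial at $0$, and cut off the remainder smoothly outside the support of $\mathcal R_i$. By (3.1) the remainder contributes at most

$$CL^7m^{-2}\big(2^{(2-p)i}+2^{(4-2p)i}\big),$$

which is summable in $i$ because $p>2$. Hence

$$\bar a/L\approx\nu+D_m,\qquad D_m(F)=\sum_{k=0}^3\frac{c_k(m)}{k!}\,\partial_y^kF(0,0),\tag{3.7}$$

with real coefficients that do not depend on $j$.

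Test (3.7) at the scales $m$ and $2m$ on $F=\exp(\mathrm ity)$, with $|t|\le(2m)^{-1/2}$. Since $L(2m)\in\{L,2L\}$, the second relation in (3.6) shows that the two left sides differ by $\lesssim m^{-2}$. Thus $|c_k(2m)-c_k(m)|\lesssim m^{k/2-2}$. So $c_k(m)$ converges to some $c_k$ at this rate, and (3.7) holds with the limit $D$ in place of $D_m$.

At $t=m^{-1/2}$ we have $\mathbb E\exp(\mathrm itS_N)=1-Nt^2/2+o(t^2)$ for $N\le5L$. Comparing expansions to second order gives

$$c_0=-\nu(1),\qquad c_1=-\nu(y),\qquad c_2=1-\nu(y^2).\tag{3.8}$$

*Step 3: the law $\mu$.* Removing finitely many $\nu_i$ from $\nu$ preserves (3.7) and (3.8), with new coefficients, by Taylor's formula. We may therefore assume that $\nu(1+y^2)$ is as small as we wish.

Any mean, positive variance and third moment are attained by a two-point law. So there is a positive two-point measure $\lambda$ whose moments of orders $0,1,2,3$ are $1+c_0$, $c_1$, $c_2-1/2$ and $c_3$. Give $\lambda$ the level $0$, and let $(\zeta,\ell)$ have law $\nu+\lambda$. Adding an independent $g\sim N(0,1/2)$ yields (i).

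Let $\chi_\zeta$ and $\chi_g$ be the laws of the pairs for $\zeta$ and $g$. Both are within $C/m$ of $1$ in $\|\cdot\|_{(2)}$. Hence

$$\chi-1\approx(\chi_\zeta-1)+(\chi_g-1)\approx\nu+D,\qquad \chi^L\approx1+L(\chi-1)\approx1+\bar a.$$

Since $\|\chi^k\|_{(0)}\le C$ for $k\le m$, telescoping (3.6) gives

$$\|\phi_{m/L-2}-\chi^m\|_{(4)}\lesssim m^{-1}.\tag{3.9}$$

*Step 4: the two ends.* Work on $\{\tau_a=b\}$ with $a\le b\le a+L$, conditionally on $\mathcal F_b$. Replace $X$ by $\bar X$, and $\tau_{a+m}$ by $\tau=\tau_{a+m}\wedge(a+m+L)$. Outside a negligible event in $\mathcal F_b$, this has a negligible cost for all test functions, and $\Psi_b^{[L/2]}\le K+1$ by (2.3).

The pair for the indices in $(b+L,b+m-L]$ has conditional law $\phi_{m/L-2}$. It remains to remove the indices on either side. The conditional probability of a flag outside $(b+3L,b+m-2L]$ is $\lesssim2^{-jp}$. At a cost $\lesssim\rho2^{-jp}=1/m$, we may therefore use only the flag indicator $e$ of that interval. Note that $\mathbb E\rho^e\le C$.

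The sum over $(b+m-L,\tau]$ is centered given $\mathcal F_{b+m-L}$. Its square is at most $2L\sum_{b+m-L<u\le b+m+L}\bar X_u^2$, which is independent of $e$. By Taylor's formula, removing it costs $\lesssim1/m$.

Finally, let $U_0$, $U_1$ and $U$ be the sums over $(b,b+L]$, $(b+L,b+2L]$ and the remaining indices. Then

$$|F(U_0+U_1+U,e)-F(U_1+U,e)-U_0\,\partial_yF(U,e)|\le\rho^e(U_0^2+U_1^2)/m.$$

The linear term has conditional mean $0$, since $(U,e)$ is independent of $\mathcal F_{b+L}$. The right side has conditional mean $\lesssim1/m$, since $e$ is independent of $\mathcal F_{b+2L}$. With (3.9), this proves (3.4). ∎

From now on, "i.i.d. sites" have law $\mu$. At scale $m$ put $n=L^7m$. The *height* $H$ of a group of sites is the maximum of $j_m$ and their levels, and its *weight* is $V=2^{(1+\gamma)H}$. For at most $n$ sites of either kind,

$$\|V\|_q\lesssim\sqrt m.\tag{3.10}$$

The height controls the size of sums. For independent centered $U_1,\ldots,U_N$ with variances at most $1$, $y\ge\sqrt N$ and $t\ge8$, the maximal Fuk–Nagaev inequality (Fuk and Nagaev (1971), Borovkov (1972)) gives

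$$\mathbb P\Big(\max_k|U_1+\cdots+U_k|>ty,\ \max_k|U_k|\le y\Big)\le2e^{-t}.$$

Apply it with $t=j^2$ on $\{H=j\}$, and sum over $j\ge j_m$. For i.i.d. sites, bound the Gaussian coordinates separately. For $X^\circ$, use the $L/2$ independent subsequences of $\bar X$ and a union bound over the at most $(L+1)^2$ pairs of endpoints. Outside negligible events we obtain

$$\begin{aligned}\text{the partial sums of }N\le n\text{ i.i.d. sites are at most }&CH^2(\sqrt N+w_H2^H),\\ |X_{a+1}^\circ+\cdots+X_{a+m}^\circ|\le{}&CLH^22^H.\end{aligned}\tag{3.11}$$

Both bounds are $\lesssim V$. Let $\varphi_s$ denote the $N(0,s^2)$ density. We shall use the elementary bound

$$\tfrac13\le\varphi_s(y-x)/\varphi_s(y)\le3\qquad(|x|\le s/L,\ |y|\le sL).\tag{3.12}$$

**Lemma 3.** *Let $(Y,H)$ be the sum and height of $X_{a+1}^\circ,\ldots,X_{a+m}^\circ$ followed by $n-m$ i.i.d. sites independent of $\mathcal G_{a+m}$. From these sites, $\mathcal G_a$ and fresh randomness, one can construct a pair $(Y',H')$ and an event $B$ as follows. The pair is independent of $\mathcal G_a$ and is distributed as the sum and height of $n$ i.i.d. sites. Outside $B$,*

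$$H=H',\qquad|Y-Y'|\le\delta_m,\qquad\text{where }\delta_m\lesssim m^{-1/2}.$$

*Moreover $\mathbb P(B|\mathcal G_a)\lesssim m^{-p/2}$ outside a negligible event, and*

$$\mathbb E[V^r+V'^r;B]\lesssim m^{(r-p)/2},\qquad \mathbb E|Y-Y'|^r\lesssim m^{-1}+m^{(r-p)/2}.\tag{3.13}$$

**Proof of Lemma 3.** Set aside the coordinates $(\zeta,\ell)$ of the last $n-m$ sites. We add them to both pairs at the end. They are independent of the construction, so by (3.10) this preserves the bounds. The Gaussian coordinates of these sites sum to an $N(0,s^2)$ variable with $s/L\ge L^2\sqrt m$.

Condition on $\mathcal G_a$, and include the negligible exceptional events in $B$. Let $\pi_j$ be the sub-probability density of the sum on $\{H=j\}$, and let $\pi_j'$ be its counterpart for i.i.d. sites.

Convolution with $\varphi_s$ turns a function bounded by $1$ into one whose $k$th derivative is at most $Cm^{-k/2}$, for $k\le4$. Apply (3.4) to test functions that vanish for $e=0$. This gives

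$$\int|\pi_j-\pi_j'|\lesssim2^{-jp}\qquad(j_m<j\le A\log_2m).$$

It also shows that greater heights have probability $\lesssim m^{1-Ap}$, and that the masses of $\pi=\pi_{j_m}$ and $\pi'=\pi_{j_m}'$ differ by $\lesssim m^{-p/2}$. For $j_m<j\le A\log_2m$, couple the common parts of $\pi_j$ and $\pi'_j$ identically.

At height $j_m$, both sums of $m$ sites are at most $s/L$ outside negligible events, by (3.11). For $|y|\le sL$, apply (3.4) to

$$F(x,e)=\mathbf 1_{e=0}\,\varphi_s(y-x)/\varphi_s(y),$$

cut off smoothly between $|x|=s/L$ and $|x|=2s/L$. It follows that $\pi-\pi'=f\varphi_s$ up to a negligible error in $L^1$, where $\|f\|_\infty\lesssim1/m$. Thus $\bar f=\int f\varphi_s$ satisfies $|\bar f|\lesssim m^{-p/2}$. By (3.12), $\pi'\ge\varphi_s/4$ on $|y|\le sL$. Therefore

$$\pi_*'=\max(\pi',\varphi_s/4),\qquad \pi_*=\pi_*'+(f-\bar f)\varphi_s$$

are within $\lesssim m^{-p/2}$ of $\pi'$ and $\pi$ in $L^1$.

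Leave the common part $\pi_*'-\varphi_s/4$ in place, and couple the remaining parts by quantiles. After normalization, their distribution functions differ by at most $C\|f\|_\infty\min(\Phi,1-\Phi)(y/s)$. Since $\varphi_1(\Phi^{-1}(u))\ge c\min(u,1-u)$, the displacement is at most $Cs\|f\|_\infty\lesssim m^{-1/2}$.

Multiply this coupling by $(1\wedge\pi/\pi_*)(y)\,(1\wedge\pi'/\pi_*')(y')$. The result is a partial coupling of $\pi$ and $\pi'$ that leaves mass $\lesssim m^{-p/2}$ unmatched. Couple all unmatched mass independently, and let $B$ be the event that it is used.

Heights up to $A\log_2m$ contribute to the first expectation in (3.13) at most

$$\lesssim\sum_{j\ge j_m}2^{(1+\gamma)rj-pj}\lesssim m^{(r-p)/2}.$$

By (3.10), greater heights contribute $\lesssim m^{q/2-A(q-r)}\le m^{(r-p)/2}$. The second bound in (3.13) follows from the first and (3.11). ∎

## 4. A Rosenthal-type Transport Inequality

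Lemma 3 matches totals. To match paths, we must be able to undo a small change of a product law at a small cost. The sequential maximal coupling of Marton (1986) does so for the Hamming distance. The next lemma bounds its cost for unbounded variables.

**Lemma 4.** *Let $\mu_0$ be a law of a site whose value $v$ has a finite $q$th moment. Suppose $\int f\,d\mu_0^{\otimes n}=0$ and $|f|\le\kappa\le1/2$. Then $(1+f)\mu_0^{\otimes n}$ and $\mu_0^{\otimes n}$ have a coupling with*

$$\mathbb E\Big(\sum_{k=1}^n|v_k-v_k'|\Big)^r\le C\big[(\kappa\sqrt n)^r+\kappa n^{r/q}\big],\tag{4.1}$$

*where $C$ depends only on $r$, $q$ and a bound for the $q$th moment.*

**Proof of Lemma 4.** Under $\mu_0^{\otimes n}$, let $f_k$ be the conditional expectation of $f$ given the first $k$ sites, and let $d_k=f_k-f_{k-1}$. Under the tilted law, site $k$ has conditional density $1+d_k/(1+f_{k-1})$. Couple it maximally with a site of law $\mu_0$, successively in $k$. The second sequence is then i.i.d. The differences $U_k=|v_k-v_k'|$ satisfy

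$$\mathbb E_{k-1}U_k^t\le2^t\int|v|^t|d_k|\,d\mu_0,\qquad t\in\{1,r\},$$

where the integral is over site $k$.

We use two facts from Burkholder (1973). For nonnegative adapted variables,

$$\mathbb E\Big(\sum U_k\Big)^r\le C\,\mathbb E\Big(\sum\mathbb E_{k-1}U_k\Big)^r+C\sum\mathbb EU_k^r.$$

Also, the square function and the conditional square function of $f$ have $L^t$ norms at most $C_t\kappa$ for $t\ge2$.

As $1+f\le3/2$, we may estimate both terms under $\mu_0^{\otimes n}$. By the Cauchy–Schwarz inequality, $\sum\mathbb E_{k-1}U_k\le C\sqrt n\,(\sum\mathbb E_{k-1}d_k^2)^{1/2}$. This gives the first term of (4.1). Since $q\le2r$,

$$\sum|v_k|^r|d_k|\le\Big(\sum|v_k|^q\Big)^{r/q}\Big(\sum d_k^2\Big)^{1/2}.$$

Hölder's inequality with exponents $q/r$ and $q/(q-r)$ gives the second term. ∎

For $\kappa$ near $1/n$, the right side of (4.1) tends to zero. This is why we needed the precision in (3.4).

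For a vector $\omega$ of $n$ sites, let $\Sigma(\omega)$, $H(\omega)$ and $V(\omega)$ be its sum, height and weight. Let $\|\omega\|_*$ be its largest absolute partial sum, and define $\|\omega-\omega'\|_*$ from the differences of values. Put $m^+=L^{11}m$.

**Lemma 5.** *Let $\omega\sim\mu^{\otimes n}$, and let $(Y',H')$ have the same law as $(\Sigma(\omega),H(\omega))$. Suppose that outside an event $B$,*

$$H'=H(\omega),\qquad|Y'-\Sigma(\omega)|\le\delta\lesssim m^{-1/2}.$$

*Let $N\sim N(0,s^2)$, with $s^2=(m^+-n)/2$, be independent of $(\omega,Y',H',B)$. Then one can construct $(\omega',N')$, with the same law as $(\omega,N)$, such that*

$$\Sigma(\omega')+N'=Y'+N,\qquad H(\omega')=H',\tag{4.2}$$

$$\mathbb E\|\omega-\omega'\|_*^r\lesssim\mathbb E[V(\omega)^r;B]+m^{(r-p)/2}+m^{r/q-1}.\tag{4.3}$$

**Proof of Lemma 5.** Let $P$ and $P_1$ be the laws of $(\omega,\Sigma(\omega)+N,H(\omega))$ and $(\omega,Y'+N,H')$. In the coordinates $(\omega,y,j)$ they have the same $(y,j)$-marginal. We need a coupling that preserves $(y,j)$.

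Any two laws $P',P''$ with the same $(y,j)$-marginal have such a coupling with cost at most

$$2^{r-1}\int\|\omega\|_*^r\,d|P'-P''|.\tag{4.4}$$

Indeed, keep their common part, and couple the remainders independently given $(y,j)$.

Shifting $\varphi_s$ by at most $\delta$ changes it on $[-sL,sL]$ by a relative amount at most $\kappa=CL\delta/s\lesssim1/m$. Hence

$$P_1-P=hP+R,\qquad|h|\le\kappa,$$

where the $\omega$-marginal of $|R|$ is at most $2\mathbb P(B,\omega\in\cdot)$ plus a negligible multiple of $\mu^{\otimes n}$.

Let $\mu_0$ be $\mu$ conditioned on $\ell\le j_m$, and put

$$Q=\mu_0^{\otimes n}(d\omega)\,\varphi_s(y)\mathbf 1_{|y|\le sL}\,dy\,\delta_{j_m}(dj),$$

$$\mathcal E=\{H(\omega)=j=j_m,\ |\Sigma(\omega)|\le s/L,\ |y|\le sL\}.$$

We have $\mathbb P(H(\omega)>j_m)\lesssim m^{1-p/2}$ and $s/L\ge L^4\sqrt m$. Let $\vartheta=\mu_0^{\otimes n}(|\Sigma|\le s/L)$. By (3.11), both $1-\vartheta$ and $P(\mathcal E^c,j=j_m)$ are negligible. By (3.12), $Q/4\le P\le3Q$ on $\mathcal E$.

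Write $h\mathbf 1_{\mathcal E}P=fQ$, so that $|f|\le3\kappa$, and let $\bar f(y)=\int f\,d\mu_0^{\otimes n}$. The $(y,j)$-marginal of $P_1-P$ vanishes. Therefore $\int|\bar f|\,dQ\le2\mathbb P(B)$, up to a negligible term. Define

$$P_2=P+\tfrac15(1-\mathbf 1_{\mathcal E}/\vartheta)Q,\qquad P_3=P_2+(f-\bar f)Q.$$

These are probability laws with the same $(y,j)$-marginal as $P$, and $P_2\ge Q/5$. We couple $P$, $P_2$, $P_3$ and $P_1$ in turn.

By (4.4), the cost from $P$ to $P_2$ is negligible. From $P_2$ to $P_3$, keep $P_2-Q/5$ in place and apply Lemma 4 for each $y$. The cost is $\lesssim m^{r/q-1}$. Finally,

$$P_1-P_3=h\mathbf 1_{\mathcal E^c}P+R+\bar fQ-(P_2-P).$$

By (4.4) and (3.11), the cost from $P_3$ to $P_1$ is, apart from negligible terms,

$$\lesssim\kappa\,\mathbb E[V(\omega)^r;H(\omega)>j_m]+\mathbb E[V(\omega)^r;B].$$

The first term is at most $C\kappa n\sum_{j>j_m}2^{(1+\gamma)rj-pj}\lesssim m^{(r-p)/2}$.

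Glue the three couplings, use the result to draw $\omega'$ given $(\omega,Y'+N,H')$, and define $N'$ by (4.2). ∎

We now merge blocks recursively. Smoothing by summands that have already been replaced goes back to Sakhanenko (1984). Li and Wu (2026) move endpoint errors into Gaussian increments and restore the other coordinates given the total. Our recursion has the same plan. Lemmas 3 and 5 allow it to run with a heavy-tailed target and with errors that are summable over scales.

**Proof of Theorem 1.** Fix a large scale $m_0$, and put $m_{t+1}=m_t^+$. A block of generation $t$ is an interval $I=(a,a+m]$ with $m=m_t$ and $a\in m\mathbb Z$. Its *interior* is $(a,a+n]$, and its *window* is $W_I=(a,a+m^+]$. Its *children* are the blocks of generation $t-1$ contained in it. There are at most $L^{11}$ children, and their windows lie in $(a,a+2m]$.

A sequence of sites is an *$a$-hybrid* if it equals $X^\circ$ up to time $a$, and its later sites are i.i.d. and independent of $\mathcal G_a$. For each block $I$ we define an operation that turns an $(a+m)$-hybrid into an $a$-hybrid. It changes only sites in $W_I$, and only Gaussian coordinates outside the interior. It uses only $\mathcal G_{a+m}$, the sites in $W_I$ and fresh randomness.

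Let $d_I(k)$ be the sum of the input values minus the sum of the output values up to time $k$. It is $0$ before $W_I$ and equals a constant $e_I$ after $W_I$.

*The operation.* In generation $0$, replace the sites of $I$ by fresh i.i.d. sites, and let $B_I$ be the whole space. In later generations, proceed as follows.

1. Apply Lemma 3 to the interior of the input. This gives $(Y,H)$, $(Y',H')$ and an event $B_I$.
2. Apply the operations of the children $I'$, from right to left. The result is an $a$-hybrid. Call its interior $\omega$.
3. Let $N$ be the sum of the Gaussian coordinates in $(a+n,a+m^+]$. Apply Lemma 5 conditionally on $\mathcal G_a$, with $B=B_I\cup\bigcup_{I'}B_{I'}$. Replace $\omega$ by $\omega'$, and spread $N'-N$ evenly over those Gaussian coordinates.

All couplings are formed from conditional densities, disintegrations and quantiles, so they can be chosen measurably in the conditioning.

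The coordinates that make up $N$ are not used in steps 1 and 2. Their deviations from their average are independent of $N$. Hence the output is an $a$-hybrid. By (4.2), $e_I=Y-Y'$, and the new interior has height $H'$. Thus, outside $B_I$, the operation preserves the height of the interior and $|e_I|\le\delta_m$.

The same holds for the children. Outside $B$ we therefore have $H(\omega)=H=H'$ and

$$|Y'-\Sigma(\omega)|=\Big|\sum_{I'}e_{I'}-e_I\Big|\lesssim m^{-1/2}.$$

So Lemma 5 applies. The bounds on $e_I$ and $B_I$ come directly from Lemma 3, and no constants accumulate along the recursion.

*The weight of $B$.* We claim that

$$\mathbb E[V(\omega)^r;B]\lesssim m^{(r-p)/2}.\tag{4.5}$$

If no $B_{I'}$ occurs, then $H(\omega)=H$, and (3.13) applies. Otherwise, let $I'$ be the last child processed for which $B_{I'}$ occurs. Then $V(\omega)$ is the weight of the interior of $I$ just after that operation. It suffices to bound the $r$th moment of this weight on $B_{I'}$ for each fixed child.

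Let $a'$ be the left endpoint of $I'$. The new interior of $I'$ is covered by (3.13). The sites to its left are $\mathcal G_{a'}$-measurable, and the levels to its right are independent of $(\mathcal G_{a'},B_{I'})$. By (3.10) and the conditional bound in Lemma 3, these two groups contribute $\lesssim m^{r/2}m^{-p/2}$. Summing over the children proves (4.5).

*The path error.* In the interior, step 3 changes the partial sums by at most $\|\omega-\omega'\|_*$. In the rest of the window, the change interpolates linearly to $e_I-\sum_{I'}e_{I'}$. Consequently

$$|d_I|\mathbf 1_{W_I}\le\sum_{I'}|d_{I'}|\mathbf 1_{W_{I'}}+\Omega_I\mathbf 1_{W_I},$$

where

$$\Omega_I=\|\omega-\omega'\|_*+|e_I|+2\sum_{I'}|e_{I'}|.$$

In generation $0$, take $\Omega_I=\max_k|d_I(k)|$. By (3.13), (4.3) and (4.5),

$$\|\Omega_I\|_r\lesssim m^{-b},\qquad b=\frac1r\min\Big(\frac{p-r}2,\ 1-\frac rq\Big)>0.$$

Each time $k$ lies in at most $L(m_t)^{11}$ windows of generation $t$. Apply the operation to the block $(0,m_u]$, and let $\xi_k$ be the values of the output. For small $\gamma$,

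$$\max_{k\le m_u}\|S_k-T_k\|_r\le C+C\sum_{t\ge0}L(m_t)^cm_t^{-b}\le C',\tag{4.6}$$

where $C'$ does not depend on $u$.

*Stationarity.* Put $Z_k=S_k-T_k$. Extend $(X_k,\xi_k,Z_k)_{1\le k\le m_u}$ by zeros, and shift it by an independent uniform index in $\{1,\ldots,m_u\}$. By (4.6), the resulting laws on $(\mathbb R^3)^{\mathbb Z}$ are tight.

Any limit point as $u\to\infty$ is stationary and satisfies (2.1). Its first coordinate process has the law of $X$, its second is i.i.d. with the law of $\zeta+g$, and $\|Z_0\|_r\le C'$ by Fatou's lemma. Drawing $(\xi,Z)$ from its conditional law given $X$ realizes the limit on an extension of the original space. ∎

## 5. A Nagaev-type Formula

Since $S_n-T_n=Z_n-Z_0$, the next comparisons follow from the inequalities of Minkowski and Markov. Let $T_n^*=\max_{k\le n}|T_k|$.

**Corollary 1.** *Under the conditions of Theorem 1, let $M=2\|Z_0\|_r$. For all $n\ge1$, real $x$ and $y>0$,*

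$$\big|\,\|S_n\|_r-\|T_n\|_r\big|\le M,\qquad\|S_n^*-T_n^*\|_r\le Mn^{1/r},$$

$$\mathbb P(T_n>x+y)-\frac{M^r}{y^r}\le\mathbb P(S_n>x)\le\mathbb P(T_n>x-y)+\frac{M^r}{y^r}.\tag{5.1}$$

The Rosenthal and Nagaev inequalities of order $r$ for $S_n^*$ thus follow from the independent ones, and lower bounds transfer as well. The remainder in (5.1) has no factor $n$. This lets us transfer exact asymptotics, including the zone where the two terms of (1.3) are comparable.

**Theorem 2.** *Assume (1.4), $\mathbb EX_0=0$ and $\sigma>0$. Let $p_0>2$, and suppose that for every $p\in(2,p_0)$, $\|X_0\|_p<\infty$ and $\Theta_{m,p}$ decays faster than every power of $m$. Suppose also that $\mathbb P(S_n>n)\sim n\Lambda(n)$, where $\Lambda$ is regularly varying with index $-p_0$. Then, for every $d\ge1$,*

$$\mathbb P(S_n>x)\sim1-\Phi\Big(\frac x{\sigma\sqrt n}\Big)+n\Lambda(x)\tag{5.2}$$

*uniformly in $0\le x\le n^d$.*

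**Proof of Theorem 2.** Apply Theorem 1 with $2<r<p<p_0$ and $d(p_0-r)<1/2$. Both $n^{-r}$ and $n^{2-2r}$ are then $o(n\Lambda(n))$. For fixed $0<\delta<t$,

$$(1-o(1))\,n\mathbb P(\xi_1>(t+\delta)n)\le\mathbb P(T_n>tn)\le n\mathbb P(\xi_1>(t-\delta)n)+O(n^{2-2r}).$$

The lower bound follows from Bonferroni's inequality and the law of large numbers. For the upper bound, two summands exceed $\delta'n$ with probability $O(n^{2-2r})$. If $\delta'$ is small, the Fuk–Nagaev inequality gives the same bound for the probability that the summands below $\delta'n$ add up to more than $\delta n$.

Combine these bounds with (5.1) at $x=n$ and $y=\delta n$, and let $\delta\to0$. By monotonicity and regular variation, $\mathbb P(\xi_1>x)\sim\Lambda(x)$. So (1.3) applies to $T_n$.

For $x\le2\sigma\sqrt n$, (5.2) is the central limit theorem. For larger $x\le n^d$, use (5.1) with $y=x/\log^2n$. Then $y^{-r}=o(n\Lambda(x))$ and $\Lambda(x\pm y)\sim\Lambda(x)$. Replacing $x$ by $x\pm y$ changes the Gaussian term by a factor $1+o(1)$ if $x\le\sqrt n\log^{2/3}n$. Beyond that point, the Gaussian terms are $o(n\Lambda(x))$. ∎

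**Remark 1.** A Gaussian walk loses two moments. In the setting of Theorem 2, suppose that for each $n$ there is a coupling with $\|S_n-N(0,n\sigma^2)\|_r\le C$. At $x=n^{1/2+\delta}$ this gives $\mathbb P(S_n>x)=O(x^{-r})$. Comparing with (5.2) and letting $\delta\to0$ forces $r\le p_0-2$. This applies in particular to centered i.i.d. Pareto variables. Theorem 1 reaches every $r<p_0$.

**Example 1.** (Iterated random functions) Let $X_i=F(X_{i-1},\varepsilon_i)$, where for some $p>2$ and $x_0$,

$$\|F(x_0,\varepsilon_0)\|_p<\infty,\qquad\sup_{x\ne x'}\frac{\|F(x,\varepsilon_0)-F(x',\varepsilon_0)\|_p}{|x-x'|}<1.$$

The stationary solution has geometrically decaying $\theta_{i,p}$; see Example 1 in Liu, Xiao, and Wu (2013). After centering, it satisfies (2.1) for each $r\in[2,p)$.

Consider the ARCH model $X_i=\varepsilon_i(a^2+b^2X_{i-1}^2)^{1/2}$, with standard normal innovations, $a>0$ and $0<b<1$. Let $p_0>2$ solve $\|b\varepsilon_0\|_{p_0}=1$. Theorem 1 applies for every $r\in[2,p_0)$, while $\mathbb E|X_0|^{p_0}=\infty$ by Goldie (1991).

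No decomposition (2.1) has $Z_0\in L^{p_0}$. If one did, $\xi_0$ would have all moments below $p_0$. By independence, $\min(|\xi_0|,|\xi_1|)$ would belong to $L^{p_0}$, and hence so would $\min(|X_0|,|X_1|)$. This contradicts

$$\min(|X_0|,|X_1|)\ge|X_0|\min(1,b|\varepsilon_1|).$$

Thus, for $r\ge2$, this ARCH process is an i.i.d. sequence plus an $L^r$ coboundary if and only if $\mathbb E|X_0|^r<\infty$.

**Remark 2.** We have not settled the endpoint $r=p$ or found the best $\alpha(p,r)$. The exponent cannot be below $1/2$. For a linear process with coefficients $(1+j)^{-1-\alpha}$ and $0<\alpha<1/2$, the difference $\sigma\sqrt n-\|S_n\|_2$ has order $n^{1/2-\alpha}$, which excludes (2.1) with $Z_0\in L^2$. The inequalities of Liu, Xiao, and Wu (2013) still apply in that range.
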